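\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Properly Learning Gaussian Mixtures with Arbitrary Separation\\ in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a mixture of $k$ identical spherical Gaussians, with no assumption on the separation of the means, has so far required time exponential in $k$ when the answer must itself have $k$ components. In this paper we give an algorithm which returns such a mixture, within $\epsilon$ of the true density on $\R^n$ in the $L^1$ norm, in time
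\[
\poly(n)\cdot(k/\epsilon)^{O(1+\log k/\log\log(k/\epsilon))}.
\]
This is faster than the best earlier algorithm even among those allowed to output any number of components. Under the exponential time hypothesis the exponent is optimal up to a constant factor in the range $\epsilon\le 1/k$. In every fixed dimension the running time is polynomial in $k$ and $1/\epsilon$. The algorithm rests on two structural results. First, from noisy moments of degree $2t$ one can compute a few rational maps of degree $2t$, in about $tk^{1/t}$ variables, whose images pass near all means of non-negligible weight. Second, any mixture that is close to a mixture of $k$ Gaussians can be rounded to $k$ of its own components in polynomial time, with a polynomial loss of accuracy. The common variance need not be known.
\end{abstract}

\section{Introduction}

The computational study of Gaussian mixtures began with Dasgupta~\cite{dasgupta}, who recovered components whose means are far apart. The required separation was then reduced in a long sequence of papers, among them~\cite{vw,liuli}. Belkin and Sinha~\cite{bs} showed that for $k$ identical spherical Gaussians any positive separation is enough. They project the data to $k$ dimensions and search a grid in the $(k^2+k)$-dimensional parameter space for the mixture that best fits a density estimate. A lower bound on the $L^2$ distance between mixtures then shows that the parameters found are nearly correct. As in the earlier work~\cite{fso}, the search is super-exponential in $k$. Polynomial learnability for fixed $k$ and arbitrary covariances was established in~\cite{mv,bs2}.

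An exponential dependence on $k$ cannot be avoided in recovering the parameters, since different parameters can give exponentially close densities~\cite{mv}. That obstruction does not apply to the task performed by the grid search, which is to find \emph{some} mixture of $k$ Gaussians close to the true density. This task is called proper learning. It makes sense without any separation, it needs only $\tilde O(nk/\epsilon^2)$ samples~\cite{ashtiani}, and it yields the parameters whenever the density determines them stably. The difficulty is the running time. The algorithm of~\cite{ajos} takes time $\poly(n)(k/\epsilon)^{O(k^2)}$. Later proper estimators~\cite{lischmidt,dwyz,hecheng} improve the dependence on other parameters, but their bounds remain at least exponential in $k$.

Much faster algorithms are known if the output may leave the model. Diakonikolas and Kane~\cite{dk20} observed that the means lie near a variety of low dimension. By covering it with small balls they found, in time $\poly(n)(k/\epsilon)^{O(\log^2k)}$, a mixture with many more than $k$ components. Polynomial time was reached in~\cite{dk25} for bounded means, and recently by Do and Dao~\cite{dodao} in general. These two algorithms return a sampler, which has no means or mixing weights.

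In this paper we determine the complexity of proper learning. We output at most $k$ components in time
\[
\poly(n)\cdot(k/\epsilon)^{O(1+\log k/\log\log(k/\epsilon))},
\]
with no assumption on the means, the weights or the common variance (Theorem~\ref{thm:main}). The same method gives time $\poly(k/\epsilon)$ in any fixed dimension. It also gives a tradeoff: for fixed $t$, $(k/\epsilon)^{O(t)}$ samples and time $\exp(\tilde O(k^{1/t}))$ suffice, up to polynomial factors. A complementary reduction (Theorem~\ref{thm:lower}) shows that, under the exponential time hypothesis, both the exponent and the form of the tradeoff are optimal. The reduction concerns $\epsilon\le1/k$, and we do not claim optimality for constant $\epsilon$.

Two new results make this possible. The first replaces a cover of the variety by explicit rational maps (Theorem~\ref{thm:charts}). One can optimize over their images without paying a factor $1/\epsilon$ for each dimension, and this is what gives the optimal exponent. The second shows that surplus components can always be removed (Theorem~\ref{thm:round}). It applies to any mixture with the correct variance, for example to the nonparametric maximum likelihood estimator.

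Several ingredients come from elsewhere. The dimension count behind the variety is from~\cite{dk20}. Recovering coordinates by differentiating with respect to a projection is a device of Kronecker for exact polynomial systems (see~\cite{gls}). We apply it to the Christoffel polynomial (see~\cite{ppl}), using an anticoncentration argument of the kind found in~\cite{kane}. The nested subspaces of Lemma~\ref{lem:radial} are those of~\cite{liuli,dk25}. Splitting one observation into two is known as data fission~\cite{fission}; it is combined with Voronoi cells and with resummation of a moment series in~\cite{dodao}. Carath\'eodory's theorem with control of a residual appears in kernel quadrature~\cite{hol}, and greedy likelihood ascent in~\cite{libarron}.

\section{Outline of the argument}

Until Section~\ref{sec:variance} the variance is $1$. We write $K(x,\mu)$ for the density of $\cN(\mu,I)$, $\cN_v$ for the law $\cN(0,vI)$, and $Z$ for a standard Gaussian vector. For a finitely supported measure $\nu$ put $p_\nu=\int K(\cdot,\mu)\,d\nu(\mu)$. We call $p_\nu$ a \emph{mixture} if $\nu$ is a probability measure, and a \emph{$k$-mixture} if in addition $\nu$ has at most $k$ atoms. The unknown density is
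\[
p=p_\nu=\sum_{j\le k}\alpha_jK(\cdot,\mu_j).
\]
The Euclidean norm of a vector or tensor is $|\cdot|$. The letters $C,c$ denote positive absolute constants which may change from line to line. We assume $k\ge2$ and $\epsilon\le1/100$. Running times count arithmetic operations.\footnote{Each step either is an algebraic computation of polynomial bit cost or tolerates errors inversely polynomial in the stated running time. The bounds therefore also hold for bit operations, up to a factor polynomial in the length of a sample coordinate.}

\medskip
\noindent{\bf Parameters:} $k$ and an integer $1\le t\le\lceil\log_2k\rceil$. Put $m=\lceil tk^{1/t}\rceil$.\\
{\bf Input:} $\epsilon$ and points sampled from $p$.\\
{\bf Output:} a $k$-mixture.

\textbf{Step 1.} (Reduction of dimension). Project onto a subspace of dimension $\poly(k/\epsilon)$ that nearly contains the means.

\textbf{Step 2.} (Rational charts). Estimate moments of degree at most $2t$. From them compute rational maps, defined on $\R^m$, whose images pass near every mean of non-negligible weight.

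\textbf{Step 3.} (Likelihood ascent). Build a mixture $q$ close to $p$ by adding one component at a time. Each new mean maximizes a rational function of low degree in $m$ variables. The mixture $q$ has $\poly(k/\epsilon)$ components.

\textbf{Step 4.} (Rounding). Keep $k$ components of $q$ and reweight them.

\medskip
The main work lies in Steps 2 and 4, and we describe the ideas informally.
\begin{enumerate}
\item Let $G$ be an $m\times n$ matrix. There are more than $k$ monomials of degree at most $t$ in $m$ variables, so the moments provide a polynomial $F(G,z)$ that vanishes at $z=G\mu$ for every mean $\mu$ and \emph{every} $G$. Differentiating in the entry $G_{ai}$ shows that the $i$-th coordinate of $\mu$ is $-\partial_{G_{ai}}F/\partial_{z_a}F$. Thus all $n$ coordinates are rational functions of $z\in\R^m$, with one denominator. Since the moments are noisy and the denominator may vanish, we apply this to a suitable derivative of $F$.

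\item If the components of $q$ lay in a $k$-dimensional space of functions, Carath\'eodory's theorem would reduce their number to $k$. We show that closeness to a $k$-mixture forces this to hold approximately. The key is to compare the radial moments $\int|x|^{2j}$ of the two mixing measures, for $j$ of order $\log(1/\|p-q\|_1)$. A direct comparison loses a factor $n^{j/2}$, which is too much. Using the fact that one of the measures has $k$ atoms, we lose only $O(jkn2^j)$.
\end{enumerate}

\section{Main Results}

We first state the guarantee for each step and combine them. Theorems~\ref{thm:charts} and~\ref{thm:round} are proved in Sections~\ref{sec:charts} and~\ref{sec:round}, and Theorem~\ref{thm:fit} in Appendix~\ref{app:fit}. We use Lemma~\ref{lem:local}, which attaches to any point $x_0$ a reweighted copy $\lambda_{x_0}$ of $\nu$, centered at $x_0$, whose moments can be estimated however far apart the means are.

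\begin{lemma}[Reduction of dimension]\label{lem:reduction}
With $\poly(nk/\epsilon)$ samples and time one can find, with probability $0.99$, a subspace $V$ of dimension $\poly(k/\epsilon)$ such that the projection $\nu_V$ of $\nu$ onto $V$ satisfies $\|p_\nu-p_{\nu_V}\|_1\le\epsilon$.
\end{lemma}
\begin{proof}
We may assume $n>k$. Take the anchors of Lemma~\ref{lem:local} with $w=\epsilon/4k$. For each anchor $x_0$ estimate $S=\int xx^Td\lambda_{x_0}$ within $\theta=w\epsilon^2/168$ in operator norm. Let $U$ be the span of the top $k$ eigenvectors of the estimate. Since $S$ has rank at most $k$, we have $u^TSu\le2\theta$ for unit vectors $u\perp U$. So an atom of $\lambda_{x_0}$ of weight at least $w/21$ is within $\epsilon/2$ of $U$.

Let $V$ be spanned by all the anchors and their spaces $U$. Every mean of weight at least $w$ is within $\epsilon/2$ of $V$, and the others have total weight at most $\epsilon/4$. It remains to use $\|K(\cdot,\mu)-K(\cdot,\mu')\|_1\le\min(2,|\mu-\mu'|)$.
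\end{proof}

\begin{defi}
A \emph{chart} of dimension $m$, degree $D$ and height $H$ is a map
\[
z\mapsto x_0+\frac{(P_1(z),\dots,P_n(z))}{P_0(z)},\qquad z\in\R^m,\quad |z|\le H,\quad |P_0(z)|\ge1,
\]
where $x_0\in\R^n$ and the $P_i$ are polynomials of degree at most $D$ with coefficients in $[-H,H]$.
\end{defi}

\begin{theorem}[Rational charts]\label{thm:charts}
Let $1\le t\le\lceil\log_2k\rceil$, $m=\lceil tk^{1/t}\rceil$ and $0<w<1$. With $(nk/w)^{O(t)}$ samples and time one can compute $\poly(k/w)$ charts of dimension $m$, degree $2t$ and height $(nk/w)^{O(t)}$ such that, with probability $0.98$, every mean of weight at least $w$ is within $w$ of the image of some chart.
\end{theorem}

\begin{theorem}[Likelihood ascent]\label{thm:fit}
Let $\eta\le1/2$, let $Q=nk/\eta$ exceed a sufficiently large constant, and put $w=Q^{-14}$. Suppose we are given $Q^{O(1)}$ charts of dimension $m\le Q$, degree $O(\log Q)$ and height $\exp(O(\log^2Q))$, and that every mean of weight at least $w$ is within $w$ of the image of one of them. With $Q^{O(1)}$ samples and time $Q^{O(1)}m^{O(m)}$ one can find a mixture $q$ with $Q^{O(1)}$ components such that $\|p-q\|_1\le5\eta$ with probability $0.95$.
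\end{theorem}

\begin{theorem}[Rounding]\label{thm:round}
Given $k$ and a mixture $q$ on $\R^n$ with any number of components, one can compute in polynomial time a $k$-mixture $q'$, whose means are among those of $q$, such that for every $k$-mixture $p$
\[
\|q'-q\|_1\le Ck^2n\,\|p-q\|_1^{\,c}.
\]
The constants $C,c>0$ do not depend on $k$, $n$ or $q$.
\end{theorem}

These statements give our main result.

\begin{theorem}\label{thm:main}
Let $p$ be a mixture of $k$ Gaussians in $\R^n$ with arbitrary means and weights and a common, possibly unknown, covariance $\sigma^2I$. Let $1\le t\le\lceil\log_2k\rceil$ and $m=\lceil tk^{1/t}\rceil$. Using $\poly(nk/\epsilon)+(k/\epsilon)^{O(t)}$ samples and time
\[
\poly(n)\,(k/\epsilon)^{O(t)}\,m^{O(m)},
\]
one can find a mixture $q'$ of at most $k$ identical spherical Gaussians such that $\|p-q'\|_1\le\epsilon$ with probability at least $2/3$. If $\sigma$ is given, the components of $q'$ have covariance $\sigma^2I$. For a suitable $t$ the running time is
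\[
\poly(n)\cdot(k/\epsilon)^{O(1+\log k/\log\log(k/\epsilon))}.
\]
\end{theorem}
\begin{proof}
We take $\sigma=1$; unknown $\sigma$ is treated in Section~\ref{sec:variance}.

\noindent\textbf{Projection:} Apply Lemma~\ref{lem:reduction} with accuracy $\epsilon/2$. The density $p_{\nu_V}$ is the product of a $k$-mixture on $V$ and a standard Gaussian on $V^\perp$, and projected samples are exact samples from the first factor. So it suffices to learn that factor within $\epsilon/2$, and we may assume $n=\poly(k/\epsilon)$.

\noindent\textbf{Fitting and rounding:} Choose $\eta=1/\poly(k/\epsilon)$ small enough that Theorem~\ref{thm:fit} applies and $5\eta+Ck^2n(5\eta)^c\le\epsilon/2$. Note that $m=O(k)$. Apply Theorem~\ref{thm:charts} with $w=(nk/\eta)^{-14}$, then Theorem~\ref{thm:fit}, then Theorem~\ref{thm:round}. All steps succeed with probability at least $0.9$, within the stated bounds.

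\noindent\textbf{Choice of $t$:} Put $L=\log(k/\epsilon)\ge4$ and $t=\lceil2\log k/\log L\rceil\le\lceil\log_2k\rceil$. Then $k^{1/t}\le\sqrt L$, so $m\le2t\sqrt L$, and $t=O(L)$. Hence $m\log m=O(t\sqrt L\log L)=O(tL)$, that is, $m^{O(m)}=(k/\epsilon)^{O(t)}$.
\end{proof}

\begin{corollary}
The same output can be found in time $\poly(k/\epsilon)\,n^{O(n)}$. This is polynomial in $k/\epsilon$ for fixed $n$, and more generally for $n=O(\log(k/\epsilon)/\log\log(k/\epsilon))$.
\end{corollary}
\begin{proof}
Skip Steps 1 and 2. Use the charts $z\mapsto x_0+z$, $|z|\le2\sqrt n$, where $x_0$ runs over the anchors of Lemma~\ref{lem:local}.
\end{proof}

The next theorem, proved in Section~\ref{sec:lower}, shows that Theorem~\ref{thm:main} is tight. We use the randomized exponential time hypothesis in the following form~\cite{ipz}: no randomized algorithm decides 3-SAT formulas with $v$ clauses in time $2^{o(v)}$. A \emph{learner} is an algorithm that, given samples from a $k$-mixture, outputs with probability $2/3$ a mixture within $\epsilon$ of it in $L^1$.

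\begin{theorem}[Optimality]\label{thm:lower}
Under this hypothesis there is $c>0$ for which the following hold.
\begin{enumerate}
\item Let $\epsilon=2^{-L(k)}$, where $L(k)$ is any nondecreasing integer function, computable in time $\poly(k)$, with $\log_2k\le L(k)\le k^{o(1)}$ and $L(k+1)\le2L(k)$. No learner for this accuracy runs in time $\poly(n)(k/\epsilon)^{c\log k/\log\log(k/\epsilon)}$.
\item Let $\epsilon=1/k$ and $n\le k$, and fix a sufficiently large $t$. No learner that uses at most $k^{ct}$ samples runs in time $\exp(o(k^{1/t}))$.
\end{enumerate}
\end{theorem}

When $\log(1/\epsilon)\ge k^{\Omega(1)}$, the running time in Theorem~\ref{thm:main} is already polynomial.

\subsection{Rational Charts from Noisy Moments}\label{sec:charts}

\begin{proof}[Proof of Theorem~\ref{thm:charts}]
Let $v(z)$ be the vector of monomials of degree at most $t$ in $z\in\R^m$. Its length $J=\binom{m+t}{t}$ satisfies
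\[
k<(1+m/t)^t\le J\le(3e)^tk=\poly(k).
\]
There are at most $J^2$ multi-indices of order at most $2t$. Put
\[
w'=\frac w{21},\qquad \kappa=\frac1{400\,tJ^3mnk},\qquad B=\frac{4tJ\sqrt n}{\kappa w},\qquad
\theta=\frac{w'}{4J^3t^{4t}(3nB)^{2t}}.
\]
Then $1/\theta=(nk/w)^{O(t)}$.

\medskip\noindent\textbf{The charts.}
Take the anchors of Lemma~\ref{lem:local}. For each anchor $x_0$ estimate all moments of degree at most $2t$ of $\lambda=\lambda_{x_0}$ within $\theta/(Jn^{2t})$. By Chebyshev's inequality, $(nk/w)^{O(t)}$ samples achieve this for all anchors with probability $0.999$. The estimates define a linear functional $\tilde\E$ on polynomials of degree at most $2t$. For $G\in[-1,1]^{m\times n}$ set
\[
M(G)=\tilde\E\big[v(Gx)v(Gx)^T\big]+2\theta I,\qquad M_0(G)=\int v(Gx)v(Gx)^Td\lambda(x).
\]
Each entry of $v(Gx)v(Gx)^T$ is a polynomial in $x$ whose coefficients have absolute sum at most $n^{2t}$. Therefore, for all such $G$,
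\begin{equation}\label{eq:sandwich}
M_0(G)+\theta I\preceq M(G)\preceq M_0(G)+3\theta I.
\end{equation}
Define $F(G,z)=v(z)^TM(G)^{-1}v(z)$, a polynomial of degree at most $2t$ in $z$.

Draw $G$ uniformly from $[-1,1]^{m\times n}$. For every anchor, every multi-index $\beta$ with $|\beta|<2t$ and every $a\le m$, output the chart with base point $x_0$ and
\[
P_0(z)=\partial_{z_a}\partial_z^\beta F(G,z),\qquad P_i(z)=-\partial_{G_{ai}}\partial_z^\beta F(G,z).
\]
We have $\|M^{-1}\|\le1/\theta$ and $\partial M^{-1}=-M^{-1}(\partial M)M^{-1}$. With the moment bounds of Lemma~\ref{lem:local}, this shows that the coefficients, and the time to compute them, are $(nk/w)^{O(t)}$. We take the height to be at least $2n\sqrt m$.

Now fix a mean of weight at least $w$ and an anchor within $2\sqrt n$ of it. Let $y$ be the corresponding atom of $\lambda$, so that $|y|\le2\sqrt n$ and $y$ has weight at least $w'$. Put $z^*=Gy$. Its coordinates are at most $2n$ in absolute value. We show that some chart maps $z^*$ close to $x_0+y$.

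\medskip\noindent\textbf{A jump between consecutive derivatives.}
By \eqref{eq:sandwich}, $M(G)\succeq w'v(z^*)v(z^*)^T$, so
\begin{equation}\label{eq:small}
F(G,z^*)\le1/w'.
\end{equation}
On the other hand, $M_0(G)$ has rank at most $k<J$, so its kernel contains a unit vector $u$. The polynomial $f(z)=\langle u,v(z)\rangle$ has a coefficient of size at least $J^{-1/2}$. By Markov's inequality for polynomials, each partial derivative increases the maximum norm on $[-1,1]^m$ by a factor of at most $t^2$. Hence $|f(z')|\ge J^{-1/2}t^{-2t}$ for some $z'\in[-1,1]^m$. By Cauchy--Schwarz and \eqref{eq:sandwich},
\[
F(G,z')\ge\frac{f(z')^2}{u^TM(G)u}\ge\frac1{3\theta Jt^{4t}}>\frac{J^2(3nB)^{2t}}{w'}.
\]
The coordinates of $z'-z^*$ are at most $3n$ in absolute value. So the Taylor expansion at $z^*$ shows that
\[
|\partial_z^\gamma F(G,z^*)|>B^{|\gamma|}/w'
\]
for some $\gamma$. Take such a $\gamma$ of least order. It is nonzero by \eqref{eq:small}, so we can write $\gamma=\beta+e_a$. The chart indexed by $(\beta,a)$ then satisfies
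\begin{equation}\label{eq:jump}
|P_0(z^*)|\ge1,\qquad |\partial_z^\beta F(G,z^*)|\le|P_0(z^*)|/B.
\end{equation}

\medskip\noindent\textbf{Differentiating in $G$.}
For any $\beta$ let $h_\beta(G)=(\partial_z^\beta F)(G,Gy)$. As a function of one entry $G_{ai}$, this is a ratio of polynomials of degree at most $2tJ$, by Cramer's rule. Either it is identically zero, or it has at most $4tJ$ complex zeros and poles $\zeta$, counted with multiplicity. In the second case its logarithmic derivative is bounded by $\sum_\zeta|G_{ai}-\zeta|^{-1}$. The probability that $G_{ai}$ is within $\kappa$ of some $\zeta$ is at most $4tJ\kappa$. By a union bound, with probability $0.99$,
\begin{equation}\label{eq:logder}
|\partial_{G_{ai}}h_\beta(G)|\le\frac{4tJ}\kappa\,|h_\beta(G)|
\end{equation}
for all $\beta,a,i$ and all of the at most $k$ means under consideration.

For the pair $(\beta,a)$ of \eqref{eq:jump}, the chain rule gives
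\[
\partial_{G_{ai}}h_\beta(G)=-P_i(z^*)+y_iP_0(z^*).
\]
Dividing by $P_0(z^*)$ and using \eqref{eq:jump} and \eqref{eq:logder}, we get
\[
\Big|y_i-\frac{P_i(z^*)}{P_0(z^*)}\Big|\le\frac{4tJ}{\kappa B}=\frac w{\sqrt n}
\]
for every $i$. The point $z^*$ lies in the domain of the chart, so the theorem follows.
\end{proof}

\subsection{Rounding to $k$ Components}\label{sec:round}

For a finite signed measure $\Delta$ put
\[
\|\Delta\|_*^2=\iint e^{-|x-y|^2/2}\,d\Delta(x)\,d\Delta(y).
\]
Up to normalization, $\|\Delta\|_*$ is the $L^2$ norm used in~\cite{bs}, for components of variance $1/2$. It is at most the total variation $|\Delta|(\R^n)$. We first show that the $L^1$ distance controls this norm, with an absolute exponent, as soon as one of the two mixtures has $k$ components. The following comparison of radial moments is the main step. Here $\B$ is the closed unit ball.

\begin{lemma}[Radial moments]\label{lem:radial}
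Let $\lambda,\hat\lambda$ be nonnegative measures of mass at most $1$ on $\R^n$, where $\lambda$ consists of at most $k$ atoms in $\B$. Suppose $\|(\lambda-\hat\lambda)*\cN_{s^2}\|_1\le\eta$, and let $j$ be an integer with $1\le j\le1/(2s^2)$. Then
\begin{equation}\label{eq:onesided}
\int_\B|x|^{2j}d\hat\lambda\le4\int|x|^{2j}d\lambda+16\,jkn\,2^j\sqrt\eta.
\end{equation}
If $\hat\lambda$ is also supported in $\B$, then
\begin{equation}\label{eq:twosided}
\Big|\int|x|^{2j}d(\lambda-\hat\lambda)\Big|\le16\,jkn\,2^j\sqrt\eta.
\end{equation}
\end{lemma}
\begin{proof}
Call $f(x)=\langle A,x^{\otimes i}\rangle$ a \emph{unit form} if $|A|\le1$. We claim that every unit form of degree $i\le j$ satisfies
\begin{equation}\label{eq:square}
\int_\B f^2d\hat\lambda\le4\int f^2d\lambda+8\cdot2^j\sqrt\eta.
\end{equation}
Lemma~\ref{lem:hermite} gives $g$ with $\E g(x+\sqrt2sZ)=f(x)$ and with second moment at most $2^j$ for $x\in\B$. Let $\bar g$ be $g$ clipped to $[-B,B]$, and put $\bar f(x)=\E\bar g(x+\sqrt2sZ)$. Then $|\bar f-f|\le2^j/B$ on $\B$. By Lemma~\ref{lem:split}, $|\int\bar f^2d(\lambda-\hat\lambda)|\le B^2\eta$. Since $\bar f^2\ge0$ everywhere,
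\[
\int_\B f^2d\hat\lambda\le2\int\bar f^2d\hat\lambda+\frac{2\cdot4^j}{B^2}\le4\int f^2d\lambda+2B^2\eta+\frac{6\cdot4^j}{B^2}.
\]
Taking $B^2=2^j/\sqrt\eta$ proves \eqref{eq:square}.

Let $W_0=\R$, and let $W_i$ be the span of the tensors $y^{\otimes i}$ over the atoms $y$ of $\lambda$. Then $W_i\subseteq W_{i-1}\otimes\R^n$. Let $A_i$ project onto the orthogonal complement of $W_i$ in that space, and let $e_i(x)$ be the distance from $x^{\otimes i}$ to $W_i$. By Pythagoras' theorem,
\[
e_i(x)^2=|x|^2e_{i-1}(x)^2+|A_ix^{\otimes i}|^2.
\]
The last term is a sum of at most $kn$ squares of unit forms, all of which vanish on the atoms of $\lambda$. So \eqref{eq:square} gives
\begin{equation}\label{eq:residual}
\int_\B e_j^2\,d\hat\lambda\le8\,jkn\,2^j\sqrt\eta.
\end{equation}
Now $|x|^{2j}=e_j(x)^2+h(x)$, where $h(x)$ is the squared norm of the projection of $x^{\otimes j}$ onto $W_j$. The function $h$ is a sum of at most $k$ squares of unit forms, so \eqref{eq:square} and \eqref{eq:residual} give \eqref{eq:onesided}.

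Also, $h/\sqrt k$ is a unit form of degree $2j$. For noise $sZ$, its estimator from Lemma~\ref{lem:hermite} has second moment at most $4^j$ on $\B$. If both measures are supported in $\B$, clipping at $B=2^j/\sqrt\eta$ gives
\[
\Big|\int h\,d(\lambda-\hat\lambda)\Big|\le\sqrt k\,(B\eta+2\cdot4^j/B)=3\sqrt k\,2^j\sqrt\eta.
\]
As $e_j$ vanishes on the atoms of $\lambda$, this and \eqref{eq:residual} give \eqref{eq:twosided}.
\end{proof}

\begin{theorem}[Comparison of norms]\label{thm:norms}
Let $\nu,\hat\nu$ be finitely supported probability measures on $\R^n$, where $\nu$ has at most $k$ atoms. Then
\[
\|\nu-\hat\nu\|_*\le Ck^2n^2\,\|p_\nu-p_{\hat\nu}\|_1^{\,c}.
\]
\end{theorem}
\begin{proof}
Put $\eta=\|p_\nu-p_{\hat\nu}\|_1$ and $\ell=\log(1/\eta)$. We may assume $0<\eta\le1/e$.

\medskip\noindent\textbf{Localization.}
Let $a_i(x)$ be the probability that $x+\sqrt2Z$ falls in the Voronoi cell of the $i$-th atom of $\nu$. These functions sum to $1$. So it suffices to prove $\|\lambda-\hat\lambda\|_*\le Ckn^2\eta^c$ for $\lambda=a_i\nu$ and $\hat\lambda=a_i\hat\nu$. Place the $i$-th atom at the origin. Lemma~\ref{lem:split} gives $\|(\lambda-\hat\lambda)*\cN_2\|_1\le\eta$. For any other atom $\mu$ of $\nu$ we have $a_i(\mu)\le\Pr(\sqrt2Z_1\ge|\mu|/2)\le e^{-|\mu|^2/16}$. Therefore $\lambda(|x|>r)\le e^{-r^2/16}$.

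\medskip\noindent\textbf{The tail of $\hat\lambda$.}
For $r>0$ put $\eta_r=\eta+e^{-r^2/256}$ and $j=\lfloor\frac1{12}\log(1/\eta_r)\rfloor\le r^2/4$. Delete the atoms of $\lambda$ outside radius $r/4$, rescale by $1/r$, and apply \eqref{eq:onesided} with $s^2=2/r^2$ and error $\eta_r$. If $j\ge1$ this gives
\[
\hat\lambda(r/2\le|x|\le r)\le4^j\big(4\cdot16^{-j}+16\,jkn\,2^j\sqrt{\eta_r}\big)\le32\,kn\,\eta_r^{1/9}.
\]
If $j<1$ the final bound exceeds $1$ and holds trivially.

For very large radii, note that $|x+\sqrt2Z|\ge|x|$ with probability at least $1/2$, and that $\lambda*\cN_2$ has second moment at most $18n$. By Markov's inequality, $\hat\lambda(|x|>\sqrt{n/\eta})\le38\eta$. Summing over the $O(\log(n/\eta))$ dyadic shells between radius $1$ and this radius, we obtain for all $r\ge0$
\begin{equation}\label{eq:tail}
(\lambda+\hat\lambda)(|x|>r)\le H\big(\eta^{2b}+e^{-2br^2}\big),\qquad H=Ckn^2,\quad b=1/1200.
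\end{equation}

\medskip\noindent\textbf{From moments to the kernel.}
Let $\Delta$ be the restriction of $\lambda-\hat\lambda$ to the ball of radius $\sqrt\ell$. By \eqref{eq:tail} the discarded mass is at most $2H\eta^{2b}$, and
\[
\int e^{b|x|^2}d|\Delta|\le CH,\qquad \|\Delta*\cN_2\|_1\le3H\eta^{2b}.
\]
For $|y|\le\sqrt\ell$, move the origin to $y$, rescale by $1/(2\sqrt\ell)$ and apply \eqref{eq:twosided} with $s^2=1/(2\ell)$. We get
\begin{equation}\label{eq:moments}
\Big|\int|x-y|^{2j}d\Delta(x)\Big|\le CH^2(16\ell)^j\eta^b\qquad(0\le j\le\ell),
\end{equation}
the case $j=0$ being immediate.

The Laguerre polynomials $L_i(u)=\sum_{j\le i}\binom ij(-u)^j/j!$ satisfy the classical bound $|L_i(u)|\le e^{u/2}$ for $u\ge0$. Their generating function gives
\[
e^{-|x-y|^2/2}=(1-\xi)\sum_{i\ge0}\xi^iL_i(b|x-y|^2),\qquad \xi=\frac1{1+2b}.
\]
Integrate against $d\Delta(x)\,d\Delta(y)$ and split the sum at $i=c_0\ell$, for a small constant $c_0$. Since $|L_i(b|x-y|^2)|\le e^{b|x|^2+b|y|^2}$, the terms with $i>c_0\ell$ contribute at most $CH^2\xi^{c_0\ell}$. By \eqref{eq:moments} the others contribute at most
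\[
CH^2\eta^b\,2^{c_0\ell}\max_{j\le c_0\ell}\frac{(16\ell)^j}{j!}\le CH^2\eta^b(32e/c_0)^{c_0\ell}\le CH^2\eta^{b/2},
\]
provided $c_0\log(32e/c_0)\le b/2$. Thus $\|\Delta\|_*\le CH\eta^c$. Adding back the discarded mass finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Write $p=p_\nu$, $q=p_{\hat\nu}$ and $\zeta=\|\nu-\hat\nu\|_*$. We construct $q'$, without reference to $\nu$, so that
\begin{equation}\label{eq:roundbound}
\|q'-q\|_1\le14\,k^{3/4}\sqrt\zeta.
\end{equation}
Theorem~\ref{thm:norms} then completes the proof. We may assume that the right side of \eqref{eq:roundbound} is less than $2$.

Let $\chi_x=\sqrt{K(\cdot,x)}\in L^2(\R^n)$ and $\psi_x=\chi_x\otimes\chi_x$. These are unit vectors, and $\langle\psi_x,\psi_y\rangle=e^{-|x-y|^2/4}$. For a measure $\lambda$ define the positive semidefinite operators
\[
T_\lambda=\int\chi_x\chi_x^T\,d\lambda,\qquad S_\lambda=\int\psi_x\psi_x^T\,d\lambda.
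\]
In the Hilbert--Schmidt norm, $\|S_\nu-S_{\hat\nu}\|_{HS}=\zeta$. Let $\Pi$ project onto the span of the $\psi_\mu$ for the atoms $\mu$ of $\nu$. It has rank at most $k$ and $\tr\Pi S_\nu=1$, so
\begin{equation}\label{eq:rankk}
\int|\Pi\psi_x|^2d\hat\nu=\tr\Pi S_{\hat\nu}\ge1-\sqrt k\,\zeta.
\end{equation}

\medskip\noindent\textbf{The algorithm.}
Let $P$ project onto the top $k$ eigenvectors of $S_{\hat\nu}$, and put $e(x)=|\psi_x-P\psi_x|$. For the atoms $x$ of $\hat\nu$, both $P\psi_x$ and $e(x)$ are computed from the Gram matrix of the $\psi_x$. By \eqref{eq:rankk} and the optimality of $P$, we have $\int e^2d\hat\nu\le\sqrt k\,\zeta$. Hence $\int e\,d\hat\nu\le\omega:=k^{1/4}\sqrt\zeta$.

Start with $\nu'=\hat\nu$. While $\nu'$ has more than $k$ atoms, find a nonzero signed measure $u$ on them with $\int P\psi_x\,du=0$. Since $e\ge0$, we can choose its sign so that $\int e\,du\le0$ and $u$ has a negative entry. Add a positive multiple of $u$ to $\nu'$ until the first weight vanishes. We end with a nonnegative measure $\nu'$ with at most $k$ atoms such that
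\[
\int P\psi_x\,d\nu'=\int P\psi_x\,d\hat\nu,\qquad \int e\,d\nu'\le\omega.
\]
The output $q'$ is $p_{\nu'}$ normalized to mass $1$ (or any single component, if $\nu'=0$).

\medskip\noindent\textbf{The error.}
Put $D=T_{\nu'}-T_{\hat\nu}$. Then $\|D\|_{HS}=|\int\psi_x\,d(\nu'-\hat\nu)|\le2\omega$. Since $T_{\nu'}$ has rank at most $k$, the operator $D$ has at most $k$ positive eigenvalues. Their sum is at most $2\omega\sqrt k$.

Let $\Pi_1$ project onto the span of the $\chi_\mu$ for the atoms $\mu$ of $\nu$. The range of $\Pi$ lies in that of $\Pi_1\otimes I$, so $|\Pi_1\chi_x|\ge|\Pi\psi_x|$. By \eqref{eq:rankk},
\[
\tr T_{\nu'}\ge\tr\Pi_1T_{\hat\nu}-\sqrt k\,\|D\|_{HS}\ge1-\sqrt k\,\zeta-2\omega\sqrt k.
\]
The trace norm of $D$ is twice the sum of its positive eigenvalues minus $\tr D$. It is therefore at most $6\omega\sqrt k+\sqrt k\,\zeta\le7k^{3/4}\sqrt\zeta$.

For $|g|\le1$, the integral $\int g\,(p_{\nu'}-q)$ is the trace of $D$ composed with multiplication by $g$. Hence $\|p_{\nu'}-q\|_1\le7k^{3/4}\sqrt\zeta<1$. Normalizing at most doubles the error, which gives \eqref{eq:roundbound}.
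\end{proof}

\subsection{Optimality of the Exponent}\label{sec:lower}

We hide a satisfying assignment in the means so that samples can be simulated without knowing it. The encoding is a form of secret sharing, as in private circuits~\cite{isw}. The passage from noisy observations to a few revealed coordinates follows~\cite{ddf}. Reading a solution off the output is analogous to the hardness of producing synthetic data~\cite{uv}.

\begin{lemma}\label{lem:csp}
From a 3-SAT formula with $v$ clauses and an integer $t\ge1$ one can construct, in polynomial time, $O(d)$ constraints on $d=\Theta(vt^2)$ variables in $\mathbb F_3$, each involving at most seven variables. They have a solution if and only if the formula is satisfiable. In that case there is a distribution on at most $(3d)^t$ solutions whose marginal on any $t$ variables can be sampled in polynomial time from the formula alone.
\end{lemma}
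\begin{proof}
Use the standard linear-size reduction to not-all-equal 3-SAT. Three signs are not all equal exactly when their sum is $\pm1$ modulo $3$. So the formula is equivalent to $O(v)$ linear equations over $\mathbb F_3$, each with at most four unknowns, to be solved with all unknowns $x_e\in\{\pm1\}$.

For each $e$ introduce signs $s_{e,1},\dots,s_{e,t+1}$ and the equations $\pi_{e,0}=1$ and $\pi_{e,j}=s_{e,j}\pi_{e,j-1}$. Replace $x_e$ by $\pi_{e,t+1}$. This gives a linear system $E(s)\pi=b$, in which each row has at most four nonzero entries and involves at most one sign.

Our variables are $s$, vectors $a_1,\dots,a_{t+1}$ of the same length as $\pi$, and vectors $r_1,\dots,r_t$ of the same length as $b$. With $r_0=0$ and $r_{t+1}=b$, the constraints are
\[
s_{e,j}\ne0,\qquad r_i-r_{i-1}=E(s)a_i\quad(1\le i\le t+1).
\]
Any solution satisfies $E(s)\sum_ia_i=b$, and so yields a satisfying assignment.

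Conversely, given an assignment $x$, choose the signs uniformly subject to $\prod_js_{e,j}=x_e$. They determine $\pi$. Choose the $a_i$ uniformly subject to $\sum_ia_i=\pi$. They determine the $r_i$. Any $t$ variables miss some vector $a_h$ entirely. The other $a_i$ are independent, uniform and independent of $s$, and
\[
r_i=E(s)\sum_{j\le i}a_j\quad(i<h),\qquad r_i=b-E(s)\sum_{j>i}a_j\quad(i\ge h).
\]
So each of the $t$ variables is a known function of these $a_i$ and of at most one sign. Any $t$ signs are independent and uniform, so the marginal can be sampled without $x$.

Finally, all the marginals are described by at most $(3d)^t$ probabilities. By Carath\'eodory's theorem for cones, they are matched by a distribution on that many solutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_1=10^4$ and $\delta=\epsilon^{1/C_1}$. Suppose that $d$ is large and
\begin{equation}\label{eq:conditions}
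k\ge(3d)^t,\qquad \delta\le d^{-2},\qquad\text{the learner uses at most }\delta^{-t/2}/100\text{ samples}.
\end{equation}
We show that the learner then decides satisfiability, with polynomial overhead. Identify $\mathbb F_3$ with $\{-1,0,1\}$. For a satisfiable formula, let $p$ be the $k$-mixture in $\R^d$ with means $\delta y$, where $y$ has the distribution of Lemma~\ref{lem:csp}.

\medskip\noindent\textbf{Simulation.}
The minimum of the densities of $\cN(-\delta,1)$, $\cN(0,1)$ and $\cN(\delta,1)$ has mass $1-\delta'$ with $\delta'\le\delta$. So a sample from $p$ can be generated as follows. Mark each coordinate independently with probability $\delta'$. Draw each unmarked coordinate from the normalized minimum, and each marked coordinate $i$ from the normalized remainder, which depends only on $y_i$. We can do this from the formula alone unless more than $t$ coordinates are marked. That has probability at most $(d\delta)^{t+1}\le\delta^{t/2}$. Hence the whole sample is simulated within total variation $0.01$.

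\medskip\noindent\textbf{Decoding.}
For a constraint on a set $I$ of variables, with set $\mathcal A$ of allowed patterns, consider
\[
\prod_{y\in\mathcal A}\ \sum_{i\in I}\big(1-\cos(x_i-\delta y_i)\big).
\]
Let $\Psi(x)\ge0$ be the sum of these functions over all constraints. It vanishes at the means of $p$. It has $O(d)$ Fourier terms, with bounded frequencies and coefficients, so $\Psi(x)=\E g(x+Z)$ for a function $g$ with $|g|\le Cd$. A mixture within $\epsilon$ of $p$ therefore has a mean $x$ with $\Psi(x)\le Cd\epsilon$.

Round each coordinate of $x$ to the nearest of $-\delta,0,\delta$ modulo $2\pi$. If the result violated a constraint, every factor in the corresponding product would be at least $1-\cos(\delta/2)\ge\delta^3$. This would give $\Psi(x)\ge\delta^{3\cdot3^7}>Cd\epsilon$. So rounding the output means, and checking each result, finds a solution with probability at least $0.65$. For an unsatisfiable formula no solution is ever found.

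\medskip\noindent\textbf{Parameters.}
For the first claim, given $v$, take the least $k$ with $L^3\ge v$, where $L=L(k)$. Then $L=O(v^{1/3})$ and $k\le2^L$. Put $t=\lfloor\log k/(6\log L)\rfloor$, which is at most $L$ and tends to infinity. For large $v$ we have $3d\le L^6$, so the first two conditions in \eqref{eq:conditions} hold. The supposed running time is at most $2^{O(ctL)}$, so the third holds if $c$ is small. We would thus decide satisfiability in time $2^{O(L^2)}=2^{o(v)}$.

For the second claim take $t\ge2C_1$ and $k=(3d)^t$. Then $\delta\le d^{-2}$ and $\delta^{-t/2}=k^{t/(2C_1)}$, so \eqref{eq:conditions} holds for small $c$. Since $k^{1/t}=O(v)$, we would again decide satisfiability in time $2^{o(v)}$.
\end{proof}

\subsection{The Case of Unknown Variance}\label{sec:variance}

We start from a rough estimate based on pairwise distances, as in~\cite{ajos}. Draw $k+1$ points and let $r$ be their smallest pairwise distance. Two of them come from the same component, so $r\le20\sigma\sqrt n$ with probability $0.995$. Any given pair is within $u\sigma$ with probability at most $u$. Hence, with probability $0.99$,
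\[
r/(20\sqrt n)\le\sigma\le200k^2r.
\]
Let $N$ be the sample size of the algorithm for known variance. Cover this interval by a geometric grid with ratio $1+\epsilon/(100\sqrt{nN})$, and let $\hat\sigma$ be the grid point nearest to $\sigma$. By Pinsker's inequality, replacing $\sigma$ by $\hat\sigma$ changes $p$ by at most $\epsilon$ in $L^1$, and changes the law of $N$ samples by at most $0.01$ in total variation.

Run the algorithm for every grid value on the same fresh sample, stopping each run at its time limit. With probability $0.88$, one of the $\poly(nkN/\epsilon)$ outputs is within $2\epsilon$ of $p$. The Scheff\'e tournament~\cite{dl} selects, among $M$ densities, one whose error is at most $9$ times the smallest error plus $O(\epsilon)$. With probability $0.99$ it needs $O(\log M/\epsilon^2)$ samples, and it takes polynomial time when the densities can be evaluated and sampled. Decreasing $\epsilon$ by a constant factor completes the proof of Theorem~\ref{thm:main}.

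\appendix
\section*{Appendix}
\section{Proofs of Auxiliary Lemmas}

\begin{lemma}[Splitting]\label{lem:split}
If $X\sim\cN(x,s^2I)$ and $Y\sim\cN_{s^2}$ are independent, then $X+Y$ and $X-Y$ are independent with law $\cN(x,2s^2I)$. Consequently, for a finite signed measure $\Delta$ and bounded functions $g_1,g_2$,
\[
\Big|\int\E g_1(x+\sqrt2sZ)\,\E g_2(x+\sqrt2sZ)\,d\Delta(x)\Big|\le\|g_1\|_\infty\|g_2\|_\infty\|\Delta*\cN_{s^2}\|_1.
\]
\end{lemma}
\begin{proof}
The two vectors are jointly Gaussian and uncorrelated. The integral therefore equals that of the function $u\mapsto\E[g_1(u+Y)g_2(u-Y)]$ against $\Delta*\cN_{s^2}$.
\end{proof}

\begin{lemma}[Hermite estimators]\label{lem:hermite}
Let $f(x)=\langle A,x^{\otimes j}\rangle$ with $|A|\le1$. There is a polynomial $g$ such that, for all $x$,
\[
\E g(x+sZ)=f(x),\qquad \E g(x+sZ)^2\le(|x|^2+js^2)^j.
\]
\end{lemma}
\begin{proof}
Gaussian convolution is invertible on polynomials, which defines $g$. Expanding $g(x+sZ)$ in Hermite polynomials of $Z$ gives
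\[
\E g(x+sZ)^2=\sum_i\frac{s^{2i}}{i!}|\nabla^if(x)|^2.
\]
Since $|\nabla^if(x)|\le\frac{j!}{(j-i)!}|x|^{j-i}$, the sum is at most $\sum_i\binom ji(js^2)^i|x|^{2(j-i)}$.
\end{proof}

\begin{lemma}[Local moments]\label{lem:local}
For $x_0\in\R^n$ let $\lambda_{x_0}$ have an atom of weight $\alpha_i\,a(\mu_i-x_0)$ at each point $\mu_i-x_0$, where
\[
a(y)=(1+2/n)^{-n/2}\exp\big(-|y|^2/(2n+4)\big).
\]
\begin{enumerate}
\item Every monomial moment of $\lambda_{x_0}$ of degree at most $j$ has an unbiased estimator, computed from one sample of $p$, with second moment at most $(Cnj)^j$. In particular these moments are at most $(Cnj)^{j/2}$ in absolute value.
\item Draw $\lceil(2/w)\log(1000k)\rceil$ samples, called \emph{anchors}. With probability $0.999$, every mean of weight at least $w$ is within $2\sqrt n$ of some anchor $x_0$. Its atom in $\lambda_{x_0}$ then has weight at least $w/21$.
\end{enumerate}
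\end{lemma}
\begin{proof}
Split a sample into $X',X''$ by Lemma~\ref{lem:split}. Use the estimator $e^{-|X'-x_0|^2/2n}g(X''-x_0)$, where $g$ is given by Lemma~\ref{lem:hermite} with $s^2=2$. Given the component $\mu$, the two factors are independent. The first lies in $[0,1]$ and has mean $a(\mu-x_0)$. So the estimator is unbiased, and its second moment is at most $\sup_ya(y)(|y|^2+2j)^j\le(Cnj)^j$.

For the second part, note that $|Z|\le2\sqrt n$ with probability at least $3/4$, and that $a(y)\ge e^{-3}$ for $|y|\le2\sqrt n$.
\end{proof}

\section{Likelihood Ascent on the Charts}\label{app:fit}

Here we prove Theorem~\ref{thm:fit}. Put $\ell=\log Q$ and $\rho=m\ell^2$. Call a mean \emph{heavy} if its weight is at least $w$. Let $\cC$ be the union of the images of the charts, and let $\cC^+$ be its $1/Q$-neighborhood. On the set $\{|z|\le2H,\ |P_0(z)|\ge1/2\}$, each function $P_i/P_0$ has size and Lipschitz constant $e^{O(\ell^3)}$. Hence $\cC$ has a $w$-net of size $e^{O(m\ell^3)}$.

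\medskip\noindent\textbf{Optimization over $\cC$.}
We use the following result of Renegar~\cite{renegar}. Solvability of $s$ polynomial inequalities of degree at most $D\ge2$ in $m$ real variables can be decided with $(sD)^{O(m)}$ arithmetic operations. For rational input, the bit cost has an additional factor polynomial in the length of the coefficients.

Let $\Phi(x)$ be a sum of $Q^{O(1)}$ univariate polynomials, of degree $\poly(\rho)$, in the squared distances from $x$ to given points. Suppose that $|\Phi|\le Q^{O(1)}$ on the intersection of $\cC$ with a given ball. Substituting a chart into $\Phi$ gives a rational function of degree $\poly(\rho)$ in $m$ variables, whose denominator is an even power of $P_0$. We bisect first on its value and then on each coordinate of $z$, and round the resulting point of $\R^n$. This either shows that the intersection is empty, or gives a point of $w\mathbb Z^n$ within $Q^{-13}$ of a point that maximizes $\Phi$ on the intersection up to an error $w$. Since $\ell^m\le m^me^\ell$, the cost is
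\[
Q^{O(1)}(m\ell)^{O(m)}=Q^{O(1)}m^{O(m)}.
\]
We will make $Q^{O(1)}$ such calls.

\medskip\noindent\textbf{The noise is small along $\cC$.}
We use $O(Q^{15})$ fresh samples $X=\mu+Z$. A union bound shows that, with probability $0.99$, all of them satisfy $|Z|\le\sqrt n+\rho$ and $|\langle Z,x-\mu\rangle|\le\frac\rho2|x-\mu|$ for every net point $x$. Then $|\langle Z,x-\mu\rangle|\le\rho(|x-\mu|+1)$ on all of $\cC^+$. It follows that
\begin{equation}\label{eq:ratio}
-|x-\mu|^2-2\rho^2\le\log\frac{K(X,x)}{K(X,\mu)}\le-\tfrac14|x-\mu|^2+2\rho^2\qquad(x\in\cC^+).
\end{equation}

\medskip\noindent\textbf{Centers.}
For each of $\lceil Q^{15}\rceil$ samples $X$, approximately minimize $|x-X|^2$ over the points of $\cC$ within $\sqrt n+\rho+1$ of $X$, if there are any. Call the results \emph{centers}. If $X$ comes from a heavy mean $\mu$, its center $x$ has $|x-X|^2\le|Z|^2+1$, so $|x-\mu|\le4\rho$ by \eqref{eq:ratio}. Thus, with probability $0.99$, every heavy mean is within $4\rho$ of a center. Let $q_0$ be the uniform mixture over the centers.

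\medskip\noindent\textbf{The ascent.}
Draw $N=\lceil Q^{12}\rceil$ further samples $X_i$, and write $\hat\E$ for the average over them. Let $p'=\sum_j\alpha_j'K(\cdot,\mu_j)$ be the normalized heavy part of $p$. At the cost of probability $Nkw\le2/Q$, we may assume that these samples come from $p'$. Let $\mu(i)$ be the mean that generated $X_i$.

We maintain a function $q=\eta^2q_0+g$, where $g$ is a mixture with means in $\cC^+$, initially $q_0$. By \eqref{eq:ratio}, at all times
\begin{equation}\label{eq:qbounds}
e^{-20\rho^2}\le q(X_i)/K(X_i,\mu(i))\le e^{3\rho^2}.
\end{equation}
Replacing $g$ by $(g+aK(\cdot,x))/(1+a)$ increases $\hat\E\log q$ by at least
\[
\Gamma(x,a)=\frac1N\sum_i\log\big(1+e^{A_i(x)}\big)-a,\qquad A_i(x)=\log\frac{aK(X_i,x)}{q(X_i)}.
\]
Suppose that $\hat\E\log(p'/q)\ge\eta^2$, and put $\tau=\eta^2/2$. Subadditivity of $\log(1+u)$ and convexity of $\log(1+e^u)$ give
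\[
\sum_j\Gamma(\mu_j,\tau\alpha_j')\ge\hat\E\log(1+\tau p'/q)-\tau\ge\log(1+\tau e^{\eta^2})-\tau\ge\eta^4/4.
\]
So some heavy mean has gain at least $\eta^4/4k\ge Q^{-4}$.

Rounding $a$ up to a multiple of $w$ loses at most $w$. For $a\le1$, \eqref{eq:qbounds} gives $A_i(x)\le C(n+\rho^2)-|X_i-x|^2/2$. The gradient of the $i$-th term of $\Gamma$ therefore has norm at most $\min(1,e^{A_i(x)})|X_i-x|\le Q^2$. So moving $x$ by $Q^{-13}$ changes $\Gamma$ by at most $Q^{-11}$.

\medskip\noindent\textbf{Finding a good step.}
Fix a center $y$ and a multiple $a\in(0,1]$ of $w$. By \eqref{eq:ratio} and \eqref{eq:qbounds}, for $x\in\cC^+$,
\[
-|x-\mu(i)|^2-6\rho^2\le A_i(x)\le22\rho^2-\tfrac14|x-\mu(i)|^2.
\]
Consider the points $x\in\cC$ with $|x-y|\le5\rho$. There are two cases for each $i$.

If $A_i(y)<-300\rho^2$, then $|y-\mu(i)|>17\rho$, so $A_i(x)\le-14\rho^2$. We drop the $i$-th term, with an error of at most $w$.

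Otherwise $|y-\mu(i)|\le36\rho$, so $|A_i(x)|\le1700\rho^2$. The function $\log(1+e^u)$ is analytic and of linear growth in the strip $|\mathrm{Im}\,u|\le1$. Its Chebyshev expansion of degree $O(\rho^2\ell)$ therefore approximates it within $w$ on $[-1700\rho^2,1700\rho^2]$. We substitute this polynomial.

Thus, on the part of $\cC$ under consideration, $\Gamma(\cdot,a)$ is within $w$ of a function $\Phi$ that we can optimize. We try all $y$ and $a$, and evaluate $\Gamma$ at each result. Whenever $\hat\E\log(p'/q)\ge\eta^2$, this finds a step with $\Gamma\ge Q^{-4}/2$. We take such steps until none is found. By \eqref{eq:qbounds} there are at most $46\rho^2Q^4\le Q^7$ of them. At the end, the mixture $\bar q=q/(1+\eta^2)$ satisfies
\[
\hat\E\log(\bar q/p')\ge-2\eta^2.
\]

\medskip\noindent\textbf{From the sample to the density.}
Each step is one of $e^{O(n\ell^3)}$ possible pairs $(x,a)$. So $\bar q$ belongs to a family of at most $e^{Q^9}$ densities, determined before the $X_i$ were drawn. Let $f$ be a fixed density with $\int\sqrt{fp'}\le1-2\eta^2$. Markov's inequality, applied to $\prod_i\sqrt{f(X_i)/p'(X_i)}$, gives
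\[
\Pr\big(\hat\E\log(f/p')\ge-2\eta^2\big)\le e^{N\eta^2}(1-2\eta^2)^N\le e^{-Q^{10}}.
\]
By a union bound, with probability $0.99$ we have $\int\sqrt{\bar qp'}>1-2\eta^2$, and hence $\|\bar q-p'\|_1\le4\eta$. Finally, $\|p-p'\|_1\le2kw\le\eta$, so $\bar q$ is the required mixture. \qed

\end{document}
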